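# Sandwich Inference in the Poisson Lognormal Model with Dimension Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson lognormal (PLN) model is fitted to count tables with hundreds of variables by maximizing a variational bound. Batardière, Chiquet and Mariadassou proved that the resulting estimator is asymptotically normal with a sandwich variance. Their theorem holds in fixed dimension, on bounded parameter sets, and around a limit that may differ from the true parameter. We first remove the boundedness assumptions. We then let the number of variables $p$ reach any fixed fraction $\gamma<1$ of the sample size $n$, without sparsity, while the depth $N$ (the order of the expected counts) grows as a power of $n$. For group designs, any positive power gives asymptotic normality of the regression coefficients and consistency of the block sandwich variance. When $N\ge n^{1/4+\kappa}$ with $\kappa>0$, the estimator is entrywise equivalent to the maximum likelihood estimator that observes the latent layer, and sandwich intervals cover the true coefficients simultaneously. The exponent $1/4$ is optimal for every sequence $p\le\gamma n$. For arbitrary bounded covariates and offsets, $N\ge (np)^{1/4}n^{\kappa}$ suffices.

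## 1 Introduction

Sequencing experiments and ecological surveys produce tables of correlated, overdispersed counts. The PLN model (Aitchison and Ho, 1989) describes them through a Gaussian vector of log-intensities. Its likelihood is a $p$-dimensional integral, so the parameters are usually estimated from a Gaussian mean-field lower bound (Chiquet et al., 2021).

Batardière, Chiquet and Mariadassou (2024), hereafter BCM, showed that this estimator is asymptotically normal around the maximizer of the expected bound. They fix $p$ and assume that the model and variational parameters range over bounded sets. They leave open whether the variational parameters must be bounded, and whether the limit is unique and equal to the truth. The variance they compute omits the cross terms between regression and precision parameters, an approximation supported by simulation. Their experiments include $p=200$ and $n=1000$, hence about twenty parameters per sample, which fixed-dimensional theory does not describe.

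We prove three results.

- **Theorem 1** gives the theorem of BCM without its two boundedness assumptions.
- **Theorem 2**, the main result, treats $p\le\gamma n$ with growing depth. It gives uniqueness of the estimator, asymptotic normality and consistency of the block sandwich variance. It also bounds the distance to the complete-data estimator, which yields valid intervals for the true parameter (Corollary 1).
- **Theorem 3** computes the leading bias in a submodel. It shows that the depth must grow, and that the exponent $1/4$ cannot be lowered.

**Related works.** BCM build on the profile M-estimation framework of Westling and McCormick (2019). Hall, Ormerod and Wand (2011) and Hall, Pham, Wand and Wang (2011) study a Poisson mixed model with a scalar latent variable, in which the cluster size plays the role of $N$. In the second paper, the expansion of the intercept has remainder $o_P(N^{-1}+n^{-1/2})$, which justifies inference when $N\gtrsim n^{1/2}$.

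Yan, Xu and Wang (2025) prove normality of variational Bayes estimators of $d$ parameters when $d^3=o(n)$, under general regularity conditions. Here $d\asymp p^2$, so that range is $p=o(n^{1/6})$. Two other estimators are consistent at bounded depth: the composite likelihood estimator of Stoehr and Robin (2024), and the moment estimator of Xiao et al. (2021), which has rates in high dimension. We know of no earlier limit law for the variational PLN estimator with growing $p$.

Several ideas in the proofs are borrowed. Concentration for solutions of random fixed-point equations is developed by Louart (2020) and Louart and Couillet (2020). We transfer it to counts by Lindeberg replacement (see Chatterjee, 2006). The bias is computed by a leave-one-out argument in the spirit of El Karoui et al. (2013), and the notation $\prec$ below comes from Erdős, Knowles and Yau (2013).

Section 2 defines the model and the estimator. Section 3 treats fixed dimension and Section 4 proportional dimension. Two longer proofs are in the appendices.

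**Notations.** For a matrix $W$, $W_j$ is its $j$-th column and $W_{i\cdot}$ its $i$-th row, written as a column. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Products of vectors of $\mathbb R^n$ are entrywise, $\langle u\rangle=n^{-1}\sum_iu_i$, and $\|u\|_n^2=\langle u^2\rangle$. The norm of a derivative $D^kF$ is its multilinear norm with respect to Frobenius norms. Positive constants $c,C$ may change from line to line.

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, its probability is at least $1-n^{-D}$ for large $n$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le n^{t}a$ w.o.p. for every $t>0$. Such bounds are uniform in matrix indices, so they also hold for maxima over indices.

## 2 Preliminaries

### 2.1 Model

Let $X$ be an $n\times m$ design with rows $x_i$, and let $o_{ij}$ be offsets. The rows of $Z\in\mathbb R^{n\times p}$ are independent $\mathcal N_p(0,\Sigma^\star)$. Given $Z$, the counts are independent, with
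$$Y_{ij}\sim\mathcal P(\lambda_{ij}),\qquad \lambda_{ij}=Ne^{o_{ij}+U_{ij}},\qquad U=XB^\star+Z .$$
This is the model of BCM with a common offset $\log N$ written separately. The parameter is $\theta=(B,\Omega)$, where $\Omega=\Sigma^{-1}$. Put $G=X^\top X/n$ and $P=I_n-X(X^\top X)^{-1}X^\top$. If $U$ were observed, the maximum likelihood estimator would be the *oracle*
$$B^{\rm or}=B^\star+G^{-1}X^\top Z/n,\qquad \Sigma^{\rm or}=Z^\top PZ/n .$$

### 2.2 Estimation by variational inference

The conditional law of $U$ is approximated by independent variables $\mathcal N(\mu_{ij},s_{ij}^2)$. Put
$$M=\mu-XB,\qquad A_{ij}=Ne^{o_{ij}+\mu_{ij}+s_{ij}^2/2},\qquad R=Y-A,\qquad \bar D=\operatorname{Diag}(\langle s_j^2\rangle)_{j\le p}.$$
Up to a function of the data, the evidence lower bound (ELBO) is
$$J=\sum_{i,j}\Big(Y_{ij}\mu_{ij}-A_{ij}+\log s_{ij}-\tfrac12\Omega_{jj}s_{ij}^2\Big)+\tfrac n2\log\det\Omega-\tfrac12\operatorname{Tr}(M\Omega M^\top).\tag{1}$$
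The variational estimator $\hat\theta$ is the $\theta$-component of a maximizer of $J$. The stationarity equations are
$$X^\top M=0,\qquad \Sigma=M^\top M/n+\bar D,\qquad R=M\Omega,\qquad s_{ij}^{-2}=A_{ij}+\Omega_{jj}.\tag{2}$$
They imply $M=P\mu$ and
$$R^\top M/n=I_p-\Omega\bar D,\qquad R^\top R/n=\Omega-\Omega\bar D\Omega .\tag{3}$$

The block sandwich variance of BCM is $\hat V=\hat C^{-1}\hat D\hat C^{-1}$. After simplification by (2) and a change of sign in $\hat C$, its factors are
$$\hat C=\frac1n\sum_i\Big(\hat\Sigma+\operatorname{Diag}\big(A_{ij}^{-1}+s_{ij}^4/2\big)_{j\le p}\Big)^{-1}\otimes x_ix_i^\top,\qquad \hat D=\frac1n\sum_iR_{i\cdot}R_{i\cdot}^\top\otimes x_ix_i^\top .\tag{4}$$

## 3 Fixed Dimension without Compactness

In this section $p$, $N$ and $\theta^\star$ are fixed. The pairs $(x_i,o_i)$ are i.i.d., bounded and independent of $Z$. The matrix $\mathbb E\,x_1x_1^\top$ is invertible, and the columns of $X$ span the constants.

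Let $L_i(\theta)$ be the ELBO of sample $i$, constants included, maximized over its variational parameters. Put $\bar L_n=n^{-1}\sum_iL_i$ and $\mathcal L=\mathbb EL_1$. Derivatives are taken in $B$ and the upper triangle of $\Omega$.

**Theorem 1 (No boundedness assumption).** *Almost surely, $J$ attains its unrestricted supremum for all large $n$. Every sequence of maximizers $\hat\theta$ is relatively compact in $\{(B,\Omega):\Omega\text{ positive definite}\}$, and its limit points maximize $\mathcal L$. If the maximizer $\bar\theta$ of $\mathcal L$ is unique and $\mathsf C=\nabla^2\mathcal L(\bar\theta)$ is invertible, then*
$$\sqrt n(\hat\theta-\bar\theta)\xrightarrow{d}\mathcal N(0,\mathsf C^{-1}\mathsf D\mathsf C^{-1}),\qquad \mathsf D=\operatorname{Var}\nabla L_1(\bar\theta).$$

The last two conditions are implicit in the statements of BCM.

*Proof. Smoothness.* Poisson log-probabilities are nonpositive. The ELBO of sample $i$ is therefore at most minus the Kullback–Leibler divergence from the variational law to the prior, and hence at most
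$$-\tfrac12M_{i\cdot}^\top\Omega M_{i\cdot}-\tfrac12\Big(\sum_j\log\Omega_{jj}-\log\det\Omega\Big).\tag{5}$$
Let $\theta$ range over a compact set. Comparison with $M_{i\cdot}=0$ and $s_{ij}=1$ shows that the optimal $M_{i\cdot}$ is polynomially bounded in $Y_{i\cdot}$. The last two equations of (2) give the same for $A_{ij}$ and $s_{ij}^{\pm1}$. The Hessian in the variational parameters is at most $-\lambda_{\min}(\Omega)I$. By the implicit function theorem, every derivative of $L_i$ is polynomially bounded in $Y_{i\cdot}$, which has moments of all orders.

*Superlevel sets.* Fix a sample path on which the laws of large numbers used below hold, and suppose that $\bar L_n(\theta)\ge-C_0$. We have $L_i(\theta)\le\log p_\theta(Y_{ij}\mid x_i,o_i)\le0$. Moreover
$$p_\theta(Y_{ij}=1\mid x_i,o_i)\le\min\big\{(2\pi\Sigma_{jj})^{-1/2},\ Ce^{-|x_i^\top B_j|+\Sigma_{jj}/2}\big\},$$
because $\int e^{u-e^u}du=1$ and $\lambda e^{-\lambda}\le\min(\lambda,\lambda^{-1})$. The matrix $n^{-1}\sum_i\mathbf 1_{Y_{ij}=1}x_ix_i^\top$ has a positive definite limit. It follows that $\Sigma_{jj}$, and then $B_j$, are bounded uniformly for large $n$. By (5), the correlation matrix associated with $\Omega$ has determinant at least $e^{-2C_0}$. Its inverse is thus bounded, so $\Sigma_{jj}\Omega_{jj}\le C$.

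*The boundary.* For $0<\nu\le1$, the criterion $\bar L_n-\frac\nu2\operatorname{Tr}\Omega$ now has a maximizer. At any maximizer with $0\le\nu\le1$, the bounds above hold, and (2) holds with $\nu I_p$ added to the formula for $\Sigma$. Hence $R^\top R/n\preceq\Omega-\Omega\bar D\Omega$ and $\langle R_j\rangle=0$, so
$$\langle R_j^2\rangle\le\Omega_{jj}(1-\Omega_{jj}\bar D_{jj})=\Big\langle\frac{A_j\Omega_{jj}}{A_j+\Omega_{jj}}\Big\rangle\le\langle A_j\rangle=\langle Y_j\rangle .\tag{6}$$

Suppose that $\Omega_{jj}\to\infty$ along such maximizers with $n\to\infty$. Then $\langle M_j^2+s_j^2\rangle\le\Sigma_{jj}\to0$, and we may assume that $B_j\to\beta$. Truncate $R_{ij}^2$ at a fixed level in (6), pass to the limit, and remove the truncation. This gives
$$\mathbb E\big(Y_{1j}-Ne^{o_{1j}+x_1^\top\beta}\big)^2\le\mathbb EY_{1j}.$$
The left side is at least $\mathbb E\operatorname{Var}(Y_{1j}\mid x_1,o_1)$, which exceeds $\mathbb EY_{1j}$ by overdispersion. This is a contradiction.

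For large $n$, all these maximizers therefore lie in one compact set. Letting $\nu\downarrow0$ proves existence. The uniform law of large numbers identifies the limit points. A Taylor expansion of $\nabla\bar L_n(\hat\theta)=0$, justified by the first step, gives the limit law. ∎

## 4 Sandwich Variance in Proportional Dimension

### 4.1 Setting

The design is now deterministic, and everything except $m$ may depend on $n$. A *group design* has $x_i\in\{e_1,\dots,e_m\}$ and $o_{ij}=0$. The simulations and the data analysis of BCM both use such designs. Put
$$\rho=1\ \text{ for a group design},\qquad \rho=\sqrt p\ \text{ otherwise}.$$

**Assumptions.** There are constants $K\geq 1$, $\gamma<1$ and $\kappa>0$ such that:

- **(H1)** $\|x_i\|$, $|o_{ij}|$ and $\|B_j^\star\|$ are at most $K$, and the eigenvalues of $G$ and $\Sigma^\star$ lie in $[K^{-1},K]$.
- **(H2)** $p\le\gamma n$ and $\rho n^\kappa\le N\le n^K$.

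We maximize $J$ over all $B$, $\Omega$ and $s$, and over $\mu_{ij}\ge-\sqrt N$. This floor only excludes fitted intensities of order $Ne^{-\sqrt N}$ or less. We show that it is inactive at the maximizer, and that it can be dropped when $N\ge\sqrt p\,n^\kappa$.

Let $\Lambda=\exp\{(\log n)^{3/4}\}$, so that $\Lambda\prec1$. Define
$$\ell_{ij}=\log\frac{Y_{ij}\vee1}{N}-o_{ij},\qquad \varepsilon=\ell-\mathbb E(\ell\mid Z),\qquad w_{ij}=1/\lambda_{ij}.$$
Then $\ell=U+\varepsilon+b(\lambda)$ entrywise, where $b(\lambda)=\mathbb E\log(Y\vee1)-\log\lambda$ for $Y\sim\mathcal P(\lambda)$. For $\lambda\ge1$, Taylor's formula on $|Y-\lambda|\le\lambda/2$ and the exponential bound on the complement give
$$b(\lambda)=-\frac1{2\lambda}-\frac5{12\lambda^2}+O(\lambda^{-3}),\qquad \mathbb E(\varepsilon^2\mid\lambda)=\frac1\lambda+O(\lambda^{-2}),\qquad \mathbb E(|\varepsilon|^q\mid\lambda)\le C_q\lambda^{-q/2}.\tag{7}$$
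In the same way, $\lambda b'(\lambda)=\lambda\mathbb E[\log(Y+1)-\log(Y\vee1)]-1=O(1/\lambda)$.

Gaussian and Poisson tails give $|Z_{ij}|\le(\log n)^{2/3}$ and $|\ell_{ij}|\le\frac12\log\Lambda$ w.o.p. Conditionally on $Z$, Rosenthal's inequality and the matrix Bernstein inequality (after truncation) give
$$\operatorname{Tr}(W^\top\varepsilon)\prec N^{-1/2}\|W\|_F\ \text{ for $Z$-measurable }W,\qquad \|\varepsilon\|\prec\sqrt{n/N}.\tag{8}$$
The singular values of an $n'\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence those of $PZ/\sqrt n$ lie in $[4c_0,C]$ w.o.p., for some $c_0>0$.

### 4.2 Existence and uniqueness

We first construct a well-behaved stationary point, and then show that it is the global maximizer.

**Proposition 1.** *Under (H1)–(H2), there are random matrices $\mu,s$ with the following properties, where $B=G^{-1}X^\top\mu/n$, $\Sigma=M^\top M/n+\bar D$ and $\zeta=\mu-U$.*

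1. *W.o.p., (2) holds, the eigenvalues of $\Sigma$ lie in $[c,C]$, and*
$$N/\Lambda\le A_{ij}\le N\Lambda,\qquad |\mu_{ij}|,|M_{ij}|\le\log n,\qquad |R_{ij}|\le\rho\log n .$$
2. *$\|M-PZ-P\varepsilon\|\prec\sqrt n\,\rho/N$.*
3. *For deterministic $a$ with bounded entries, $\langle a(\zeta_j-\mathbb E\zeta_j)\rangle\prec n^{-1/2}(N^{-1/2}+\rho/N)$.*

The proof is in Appendix A.

**Proposition 2.** *W.o.p., the point of Proposition 1 is the unique maximizer of $J$ subject to $\mu_{ij}\ge-\sqrt N$. If $N\ge\sqrt p\,n^\kappa$, it is the unique unrestricted maximizer.*

*Proof.* Let $(B',\Omega',\mu',s')$ be a competitor, with value $J'$. Let $\omega_1,\dots,\omega_k$ be the eigenvalues of $\Omega'$ that exceed $\Lambda$. Lower them to $\Lambda$ to obtain $\Omega''$, and put
$$\Omega^e=\Omega'-\Omega'',\qquad \delta=\Omega''-\Omega,\qquad F=M\delta .$$
Entrywise, put $v=s^2$, $\tau=s'^2/v$, $d=\mu'-\mu$ and $u=d+v(\tau-1)/2$.

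Replacing $B'$ by $G^{-1}X^\top\mu'/n$ increases $J'$, strictly unless the two are equal. We may thus take $M'=M+Pd$. Expand (1) using (2), and discard the nonpositive terms $-\frac12\operatorname{Tr}(M'\Omega^eM'^\top)$ and $-\frac12\operatorname{Tr}(Pd\,\Omega''d^\top P)$. This gives
$$J'-J\le-\frac n2\mathcal K+\frac n2\sum_{l\le k}\log\frac{\omega_l}\Lambda+\sum_{i,j}Q_{ij},\tag{9}$$
where $\mathcal K=\operatorname{Tr}(\delta\Sigma)-\log\det(I+\delta\Sigma)$ and
$$Q=-A(e^u-1-u)-\tfrac12(\tau-1-\log\tau)-Fd-\tfrac12\delta_{jj}v(\tau-1)-\tfrac12\Omega^e_{jj}v\tau .$$

Let $F^\flat=F\mathbf 1_{F\le A/4}$. Under the floor, $d\ge-2\sqrt N$, so $-(F-F^\flat)d\le8\sqrt NF^2/A$. If $N\ge\sqrt p\,n^\kappa$, then $|F_{ij}|\le\sqrt p\,\Lambda\log n\le A_{ij}/4$. In that case $F=F^\flat$ and the floor is not used.

Next write $-F^\flat d=-F^\flat u+\frac12F^\flat v(\tau-1)$, and set $y=v(F^\flat-\delta_{jj})\le1/2$. Maximizing separately in $u$ and $\tau$ gives
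$$-F^\flat u-A(e^u-1-u)\le F^2/A$$
and
$$\log\tau-(1-y)(\tau-1)-v\Omega^e_{jj}\tau\le-y-\log(1-y+v\Omega^e_{jj})\le y^2-\log(1+n^{-C_1}\Omega^e_{jj}).$$
Here $C_1\ge1$ is chosen so that $(1-y)/v\le n^{C_1}$. By Hadamard's inequality,
$$\sum_j\log(1+n^{-C_1}\Omega^e_{jj})\ge\log\det(I+n^{-C_1}\Omega^e)\ge\sum_{l\le k}\log(n^{-C_1}\omega_l).$$
The terms of (9) involving $\Omega^e$ and the $\omega_l$ therefore total at most $Cnk\log n$.

We have $k\le4\|\delta\|_F^2/\Lambda^2$ and $\|F\|_F^2\le Cn\|\delta\|_F^2$. Also $\mathcal K\ge c\|\delta\|_F^2/\Lambda$, because $\|\delta\|\le\Lambda$ and $t-\log(1+t)\ge t^2/(2+2|t|)$ for $t>-1$. Altogether,
$$J'-J\le n\|\delta\|_F^2\Big(\frac{C\Lambda}{\sqrt N}+\frac{C\log n}{\Lambda^2}-\frac c\Lambda\Big).$$
For large $n$ this is negative unless $\delta=0$. If $\delta=0$, then $k=0$ and $\Omega'=\Omega$. The right side of (9) is then negative unless $u=0$ and $\tau=1$ everywhere, that is, unless $(\mu',s')=(\mu,s)$. ∎

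### 4.3 Asymptotic normality

When $p\asymp n$, the matrix $\hat\Omega$ is not consistent. The residuals $R=M\hat\Omega$ nevertheless satisfy, approximately, the Gaussian integration by parts identity that $Z\Omega^\star$ satisfies exactly. This cancels the bias of order $1/N$.

**Proposition 3.** *Fix $j,l$, possibly equal. Let $h$ be either a deterministic vector with bounded entries or the column $Z_l$. Write $\partial h_i=\partial h_i/\partial Z_{ij}$. Then*
$$\langle hw_j(1+R_j)\rangle=\langle\mathbb E(w_j\,\partial h)\rangle+O_\prec\big(\rho N^{-2}+n^{-1/2}N^{-1}\big).$$

*Proof.* Put $M^0=PZ$, $\Omega^0=(\Sigma^{\rm or})^{-1}$ and $R^0=M^0\Omega^0$. Expand $R=M(M^\top M/n+\bar D)^{-1}$ in operator norm around $(M^0,0)$. Proposition 1(2), the bounds (8) and $\|\bar D\|\prec1/N$ give
$$\|R-R^0\|\prec\sqrt n\,(N^{-1/2}+\rho/N),\qquad \|R-R^0-\mathcal A(P\varepsilon)\|\prec\sqrt n\,\rho/N,\tag{10}$$
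where $\mathcal A(W)=W\Omega^0-R^0(M^{0\top}W+W^\top M^0)\Omega^0/n$. This linear map is $Z$-measurable, and w.o.p. it is bounded for the Frobenius norm. Let $g=Nhw_j$, whose entries are $O_\prec(1)$. By (8) and (10),
$$\langle gR_j\rangle=\langle gR_j^0\rangle+O_\prec\big(\rho/N+(nN)^{-1/2}\big).$$

Let $S=\{j,l\}$. Since $M^{0\top}R^0=nI_p$, the projection of $R^0_j$ on the span of the columns $M^0_S$ is
$$r^S=nM_S^0(M_S^{0\top}M_S^0)^{-1}e_j .$$
Conditionally on $Z_S$, the law of $Z$ is invariant under every orthogonal map $O$ of $\mathbb R^n$ that fixes the columns of $X$ and $Z_S$. Under $Z\mapsto OZ$, the matrix $R^0$ becomes $OR^0$. So $R_j^0-r^S$ is conditionally rotation invariant in the orthogonal complement of these columns. That space has dimension at least $n-m-2$, and $\|R^0_j\|\le C\sqrt n$ w.o.p. Since $g$ is $Z_S$-measurable,
$$\langle g(R_j^0-r^S)\rangle\prec n^{-1/2}.$$

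What remains involves at most two columns. Gaussian concentration gives $\|r^S-Z_S(\Sigma^\star_{SS})^{-1}e_j\|_n\prec n^{-1/2}$. Rosenthal's inequality and Gaussian integration by parts then yield
$$\langle gr^S\rangle=\langle\mathbb E\,\partial g\rangle+O_\prec(n^{-1/2}),\qquad \langle g\rangle=\langle\mathbb Eg\rangle+O_\prec(n^{-1/2}).$$
The claim follows from $g+\partial g=Nw_j\,\partial h$. ∎

**Theorem 2 (Normality in proportional dimension).** *Under (H1)–(H2), the variational estimator exists and is unique w.o.p., and the following bounds hold.*

*(i) Distance to the oracle:*
$$\|\hat B-B^{\rm or}\|_{\max}+\|\hat\Sigma-\Sigma^{\rm or}\|_{\max}\prec\frac{\rho}{N^2}+\frac1{\sqrt{nN}} .$$

*(ii) Gaussian fluctuations: for a deterministic matrix $\bar B$,*
$$\sqrt n\,\big\|\hat B-\bar B-G^{-1}X^\top Z/n\big\|_{\max}\prec N^{-1/2}+\rho/N .$$

*(iii) Consistency of the block sandwich variance:*
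$$\|\hat V-\Sigma^\star\otimes G^{-1}\|_{\max}\prec n^{-1/2}+N^{-1/2}.$$

*Proof.* By Proposition 2, the estimator is w.o.p. the point of Proposition 1. Since $\hat B-B^{\rm or}=G^{-1}X^\top\zeta/n$, Proposition 1(3) gives (ii), with $\bar B=B^\star+G^{-1}X^\top\mathbb E\zeta/n$.

*Proof of (i).* Put $\mathcal E=\rho N^{-2}+(nN)^{-1/2}$. By (2), entrywise,
$$\zeta=\varepsilon+b(\lambda)+\log(1-R/Y)-\tfrac12s^2,\qquad s^2=(Y-R+\Omega_{jj})^{-1}.\tag{11}$$
We have $R/Y\prec\rho/N$ and $1/Y=w-w\varepsilon+O_\prec(N^{-2})$. Therefore
$$\zeta=\varepsilon-w(1+R)+w\varepsilon(R+\tfrac12)+O_\prec\big((1+R^2)N^{-2}\big).$$
By (3), $\|R_j\|_n\le C$, so $\|R_j^2\|_n\prec\rho$. Together with (10), this gives
$$\zeta_j=\varepsilon_j-w_j(1+R_j)+w_j\varepsilon_j(R_j^0+\tfrac12)+f_j,\qquad \|f_j\|_n\prec\rho N^{-2}.\tag{12}$$
Apply (8) to the first and third terms, and Proposition 3 to the second. For $h$ as in that proposition,
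$$\langle h\zeta_j\rangle=-\langle\mathbb E(w_j\,\partial h)\rangle+O_\prec(\mathcal E).\tag{13}$$
For deterministic $h$, the leading term vanishes. This proves the bound on $\hat B$, and shows that $\|(I-P)\zeta_j\|_n\prec\mathcal E$. Consequently
$$\hat\Sigma_{jl}-\Sigma^{\rm or}_{jl}=\langle Z_l\zeta_j\rangle+\langle Z_j\zeta_l\rangle+\langle\zeta_j\zeta_l\rangle+\bar D_{jl}+O_\prec(\mathcal E).$$

Let $t_{jl}=\mathbf 1_{j=l}\langle\mathbb Ew_j\rangle$. By (13), each of the first two terms is $-t_{jl}+O_\prec(\mathcal E)$. By (10) and (12),
$$\|\zeta_j-\varepsilon_j+w_j(1+R_j^0)\|_n\prec N^{-3/2}+\rho N^{-2}.$$
Using (8) for the cross terms, and then (7) with Rosenthal's inequality,
$$\langle\zeta_j\zeta_l\rangle=\langle\varepsilon_j\varepsilon_l\rangle+O_\prec(\mathcal E)=t_{jl}+O_\prec(\mathcal E).$$
Finally $s^2=w-w\varepsilon+O_\prec((1+|R|)N^{-2})$, so $\bar D_{jl}=t_{jl}+O_\prec(\mathcal E)$. The four leading terms cancel.

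*Proof of (iii).* The diagonal matrices in (4) are $O_\prec(1/N)$, so $\|\hat C-\hat\Omega\otimes G\|\prec1/N$. Also $\|\hat D\|\le C\|R\|^2/n\le C$. Since $\hat\Sigma R_{i\cdot}=M_{i\cdot}$,
$$\Big\|\hat V-\frac1n\sum_iM_{i\cdot}M_{i\cdot}^\top\otimes G^{-1}x_ix_i^\top G^{-1}\Big\|\prec\frac1N .$$
We have $\|M_j-Z_j\|_n\prec n^{-1/2}+N^{-1/2}$, so $M$ can be replaced by $Z$ in each entry at this cost. Each entry is then an average of independent variables, within $O_\prec(n^{-1/2})$ of its mean. These means are the entries of $\Sigma^\star\otimes G^{-1}$. ∎

Let $\hat V_{kj}$ be the diagonal entry of $\hat V$ attached to $B_{kj}$. Put
$$T_{kj}(B)=\frac{\sqrt n(\hat B_{kj}-B_{kj})}{\hat V_{kj}^{1/2}},\qquad T^{\rm or}_{kj}=\frac{\sqrt n(B^{\rm or}_{kj}-B^\star_{kj})}{\{\Sigma^\star_{jj}(G^{-1})_{kk}\}^{1/2}} .$$
The array $T^{\rm or}$ is exactly Gaussian, with standard marginals.

**Corollary 1 (Coverage).** *Under (H1)–(H2), $\|T(\bar B)-T^{\rm or}\|_{\max}\le n^{-c}$ w.o.p. Suppose in addition that*
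$$N\ge n^{1/4+\kappa}\ \text{ for a group design},\qquad N\ge(np)^{1/4}n^\kappa\ \text{ otherwise}.$$
*Then the same bound holds for $T(B^\star)$. Each sandwich interval of nominal level $1-\alpha$ covers $B^\star_{kj}$ with probability tending to $1-\alpha$. The $mp$ Bonferroni intervals cover simultaneously with probability at least $1-\alpha-o(1)$. Moreover, for any sequence of indices $j,l$,*
$$\frac{\sqrt n(\hat\Sigma_{jl}-\Sigma_{jl}^\star)}{(\hat\Sigma_{jj}\hat\Sigma_{ll}+\hat\Sigma_{jl}^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* The first bound follows from Theorem 2(ii)–(iii) and $T^{\rm or}_{kj}\prec1$. The extra condition gives $\sqrt n\rho/N^2\le n^{-2\kappa}$, so the second follows from Theorem 2(i) and (iii). The Bonferroni quantile is $O(\sqrt{\log n})$, and moving it by $n^{-c}$ multiplies the Gaussian tail by $1+o(1)$. The last claim follows from Theorem 2(i) and the central limit theorem for $\Sigma^{\rm or}_{jl}$. ∎

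### 4.4 Optimality of the depth condition

**Theorem 3 (Exact bias).** *Assume (H1)–(H2) for the design with a single group. Suppose that $\Sigma^\star_{jl}=0$ for all $l\ne j$, and put $\sigma^2=\Sigma^\star_{jj}$. For every sequence $p\le\gamma n$,*
$$\hat B_j=B_j^{\rm or}+\frac{e^{2\sigma^2-2B_j^\star}}{12N^2}+O_\prec\big(N^{-5/2}+(nN)^{-1/2}\big).$$
*The coverage of the sandwich interval for $B_j^\star$ tends to its nominal level if and only if $N^4/n\to\infty$. It tends to zero if $N^4/n\to0$.*

The proof is in Appendix B. The leading bias does not depend on $p/n$.

**Remark (What is not proved).** For group designs with $N<\sqrt p\,n^\kappa$, we have not excluded a better unrestricted maximizer with some $\mu_{ij}<-\sqrt N$. For general designs, we do not know whether the factor $p^{1/4}$ in Corollary 1 is needed. Theorem 2 concerns $\hat B$ and $\hat\Sigma$, and gives no limit law for $\hat\Omega$ with growing $p$. It covers neither $p\ge n$ nor growing $p$ at bounded depth.

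## Appendix A. Construction of the Stationary Point

We modify (2) into a smooth global contraction, prove concentration for its fixed point, and check that the modification is inactive.

### A.1 Smoothed equations

For $\psi=(\mu,s)\in\mathbb R^{2np}$, let $\mathcal M\psi$ be the matrix obtained by stacking $P\mu$ and the $np$ rows $s_{ij}e_j^\top$. The map $\mathcal M$ is linear, has norm at most one, and satisfies
$$(\mathcal M\psi)^\top\mathcal M\psi/n=M^\top M/n+\bar D,\qquad M=P\mu .$$
Let $\phi$ be a smooth odd function with $\phi(x)=1/x$ for $|x|\ge c_0$. It acts on matrices through their singular values. With $\mathcal M^*$ the adjoint of $\mathcal M$, define
$$\mathcal T(\psi)=(r,t)=\sqrt n\,\mathcal M^*\phi(\mathcal M\psi/\sqrt n).$$
If the singular values of $P\mu$ are at least $c_0\sqrt n$, then $r=M\Omega$ and $t_{ij}=s_{ij}\Omega_{jj}$, where $\Omega=(M^\top M/n+\bar D)^{-1}$. For every $\psi$,
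$$Pr=r,\qquad \|r\|\le C\sqrt n,\qquad \|D^k\mathcal T\|\le C_kn^{(1-k)/2}\quad(k\ge1).\tag{14}$$

To check the last bound, note that $\phi(W)$ is a block of $\phi$ applied to the symmetric dilation of $W$. All derivatives of $\phi'$ are integrable, so $\phi(x)=\int(e^{\mathrm i\xi x}-1)(\mathrm i\xi)^{-1}g(\xi)\,d\xi$ with $g$ rapidly decreasing. For symmetric $W$, Duhamel's formula gives $\|D^ke^{\mathrm i\xi W}\|\le|\xi|^k$. Integrating in $\xi$ gives the bound.

Let $\chi$ be a smooth function, equal to the identity on $[-1,1]$ and locally constant outside $[-3,3]$, with $|\chi(x)|\le\min(|x|,2)$. Define the clipping $[x]_a=a\chi(x/a)$. The entrywise map $\Pi(\ell,r,t)=(\mu,s)$ is given by
$$y=N\exp\big(o+[\ell]_{(\log\Lambda)/2}\big),\qquad a=y-[r]_{\rho\Lambda},$$
$$s=\frac2{[t]_\Lambda+\sqrt{[t]_\Lambda^2+4a}},\qquad \mu=\ell+\log(a/y)-s^2/2 .$$
Here $y\ge cN/\Lambda$. The variable $s$ is $y^{-1/2}$ times a smooth function of $[r]_{\rho\Lambda}/y$ and $[t]_\Lambda/\sqrt y$, and both arguments tend to zero uniformly. Differentiation gives the following bounds.

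- The first derivatives of $\Pi$ in $(r,t)$ are $O(\Lambda/N)$.
- All derivatives of $\Pi$ of positive order are bounded.
- All derivatives of $\mu-\ell$ are $O(\rho\Lambda^2/N)$, and $|\mu-\ell|\le C\Lambda(1+|r|)/N$.

For an entrywise map, these bounds also control the multilinear Frobenius norms. Hence $\psi\mapsto\Pi(\ell,\mathcal T(\psi))$ is a contraction with ratio $O(\Lambda/N)$ for every $\ell\in\mathbb R^{n\times p}$. Let $\psi(\ell)$ be its fixed point.

Differentiating the fixed-point equation $k$ times expresses $(I-D_{(r,t)}\Pi\,D\mathcal T)D^k\psi$ through derivatives of $\psi$ of lower order. By induction, with $r=r(\psi(\ell))$ and $\Delta=\mu(\ell)-\ell$,
$$\|D^k\psi\|+\|D^kr\|\le C_k,\qquad \|D^k\Delta\|\le C_k\rho\Lambda^2/N\qquad(k\ge1).\tag{15}$$

### A.2 Concentration for smooth functions of the counts

**Lemma 1.** *Let $F:\mathbb R^{n\times p}\to\mathbb R^{n\times p}$ satisfy $\|F\|_F\le n^C$ and $\|D^kF\|\le C_k$ for every $k\ge1$. Put $V=F(\ell)-\mathbb EF(\ell)$. Then $\|V\|\prec\sqrt n$. For deterministic $W$ with $\|W\|_F\le1$, we have $|\operatorname{Tr}(W^\top V)|\le\log n$ w.o.p.*

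*Proof.* Fix $k$, and write $\delta=\lambda^{-1/2}$ and $\eta=(Y-\lambda)/\sqrt\lambda$. The moments of $\eta$ are polynomials in $\delta$, equal at $\delta=0$ to those of $\xi\sim\mathcal N(0,1)$. The map
$$(c_0',\dots,c_{k-1}')\mapsto\Big(\mathbb E\big(\xi+\textstyle\sum_lc_l'\xi^l\big)^q\Big)_{1\le q\le k}$$
has Jacobian $(q\,\mathbb E\xi^{q-1+l})$ at zero. This is a row-scaled Gram matrix of monomials, so it is invertible. For small $\delta$, there are thus smooth functions $c'_l(\delta)$ such that $\tilde\eta=\xi+\sum_lc'_l(\delta)\xi^l$ has the same first $k$ moments as $\eta$.

Let $f$ be smooth, compactly supported, and equal to $\log(1+x)$ on $[-\frac12,\frac12]$. W.o.p., $\ell=U+f(\delta\eta)$ entrywise. Put $\tilde\ell=U+f(\delta\tilde\eta)$, using independent $\xi_{ij}$.

Suppose that a real function $\Phi$ and its derivatives of every order $k$ are bounded by $C_kn^{C'}$, with $C'$ independent of $k$. Condition on $Z$, on the event $\|Z\|_{\max}\le(\log n)^{2/3}$. Replace the $\eta_{ij}$ by the $\tilde\eta_{ij}$ one at a time. Taylor's formula to order $k$ bounds the total change in expectation by
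$$C_kn^{C'+2}(\Lambda/N)^{(k+1)/2}.$$
Since $N\ge n^\kappa$, for any $D$ a large enough $k$ gives
$$|\mathbb E\Phi(\ell)-\mathbb E\Phi(\tilde\ell)|\le n^{-D}.\tag{16}$$

In the definition of $\tilde\ell$, we truncate $Z_{ij}$ at $\pm(\log n)^{2/3}$ and $\xi_{ij}$ at $\pm\log n$. This defines $\tilde\ell$ everywhere and changes nothing w.o.p., so (16) is unaffected. On the truncated range, the derivatives of $\delta\tilde\eta$ in $Z_{ij}$ and $\xi_{ij}$ are $o(1)$. Thus $F(\tilde\ell)$ is a $C$-Lipschitz function of a standard Gaussian vector.

Put $\tilde V=F(\tilde\ell)-\mathbb EF(\tilde\ell)$. Gaussian concentration gives $\mathbb P(|\operatorname{Tr}W^\top\tilde V|>x)\le2e^{-cx^2}$. Take $W=uv^\top$, with $u,v$ in $1/4$-nets of the unit spheres. There are at most $9^{n+p}$ such pairs, so a union bound gives
$$\mathbb E\operatorname{Tr}(\tilde V^\top\tilde V)^q\le p\,\mathbb E\|\tilde V\|^{2q}\le C_qn^{q+1}.$$

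Apply (16) first to the entries of $F$, which shows that the two centerings differ negligibly. Apply it next to a smooth indicator of $|\operatorname{Tr}W^\top V|>\log n$, which proves the second claim. Apply it finally to $\operatorname{Tr}(V^\top V)^q$. Markov's inequality with $q$ large proves the first claim. ∎

### A.3 Proof of Proposition 1

Take $(\mu,s)=\psi(\ell)$. Then $\zeta=\varepsilon+b(\lambda)+\Delta$ and $M-PZ-P\varepsilon=P\{b(\lambda)+\Delta\}$.

*Item 2, general design.* By (14), $\|r\|_F\le C\sqrt{np}$. Hence $\|\Delta\|_F+\|b(\lambda)\|_F\prec\sqrt{np}/N$.

*Item 2, group design.* Permutations of rows within groups preserve the law of $\ell$, and commute with $\mathcal T$ and $\Pi$. The rows of $\mathbb E\Delta$ and $\mathbb Er$ are therefore constant within groups, so
$$P\,\mathbb E\Delta=0,\qquad \mathbb Er=P\,\mathbb Er=0 .$$
By (15), Lemma 1 applies to $N\Delta/\Lambda^2$ and to $r$. It gives $\|P\Delta\|\prec\sqrt n/N$, and $|r_{ij}|\le\log n$ w.o.p.

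With $Z$ truncated as in Lemma 1, $b(\lambda)$ is an $O(\Lambda/N)$-Lipschitz function of $Z$, and $P$ annihilates its mean. Gaussian concentration and the same net argument give $\|Pb(\lambda)\|\prec\sqrt n/N$.

*Item 1.* By item 2 and (8), the singular values of $M/\sqrt n$ lie in $[2c_0,C]$ w.o.p. So $\Sigma$ has eigenvalues in $[c,C]$, $r=M\Omega$, and $t_{ij}=s_{ij}\Omega_{jj}=o(1)$.

The entries of $I-P$ are $O(1/n)$, so $|\mu_{ij}|$ and $|M_{ij}|$ are $O(\log\Lambda)$. For a general design, this gives $|r_{ij}|\le C\|M_{i\cdot}\|\le\sqrt p\log n$. In both designs, no clipping is active w.o.p. Then $y=Y$, $A=a=Y-r$ and $As^2+ts=1$. These equations give (2). The bounds on $A$ follow from $|\ell_{ij}|\le\frac12\log\Lambda$.

*Item 3.* The contribution of $\varepsilon$ is $O_\prec((nN)^{-1/2})$ by (8). The variables $b(\lambda_{ij})$ are independent over $i$ and bounded in absolute value by $C/\lambda_{ij}$. After centering, they contribute $O_\prec(n^{-1/2}/N)$. Lemma 1 applied to $N\Delta/(\rho\Lambda^2)$ shows that $\Delta-\mathbb E\Delta$ contributes $O_\prec(n^{-1/2}\rho/N)$. ∎

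## Appendix B. Derivation of the Bias

We prove Theorem 3 using the fixed point of Appendix A, and write $R$ for $r$. Fix $i$, and put
$$u=\mu_{ij}-B_j^\star,\qquad z=Z_{ij},\qquad \vartheta=n^{-1/2}+N^{-1/2},\qquad \omega=\frac n{(n-p)\sigma^2}.$$
By Theorem 2(ii) and exchangeability,
$$\hat B_j-B_j^{\rm or}=\mathbb Eu+O_\prec\big((nN)^{-1/2}\big).$$
It remains to compute $\mathbb Eu$. The variables whose expectations are taken below have moments bounded by powers of $n$, so $O_\prec$ bounds pass to expectations and conditional expectations.

**Step 1: leaving out one entry.** We show that
$$R_{ij}=\beta_0+\beta_1u+O_\prec(n^{-1/2}+N^{-3/2}),\qquad \beta_1=\sigma^{-2}+O_\prec(\vartheta),\qquad \Omega_{jj}=\omega+O_\prec(\vartheta),\tag{17}$$
where $(\beta_0,\beta_1)$ is independent of $(Z_{ij},Y_{ij})$.

Let $\ell^\circ$ be $\ell$ with entry $(i,j)$ replaced by $B_j^\star$. By the assumption on $\Sigma^\star$, it is independent of $(Z_{ij},Y_{ij})$. Write $\mathrm d$ for the change in a quantity when $\ell^\circ$ is replaced by $\ell$. By (15), $\mathrm d\psi$ and $\mathrm d\mathcal T$ have norm $O(\log\Lambda)$ w.o.p. The clipping of $(r,t)$ is thus inactive on the segment between the two values of $\mathcal T$. On that segment, the second derivatives of $\Pi$ in $(r,t)$ are $O_\prec(N^{-3/2})$.

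Let $\mathcal H=D\mathcal T$ and $\mathcal W=D_{(r,t)}\Pi$ at the solution for $\ell^\circ$, with the $(i,j)$ block of $\mathcal W$ set to zero. Let $e,e'$ be the coordinate vectors of $\mu_{ij},s_{ij}$. By (14),
$$\mathrm d\mathcal T=\mathcal H\,\mathrm d\psi+O_\prec(n^{-1/2}),\qquad \mathrm d\psi=\mathcal W\,\mathrm d\mathcal T+e\,\mathrm d\mu_{ij}+e'\,\mathrm ds_{ij}+O_\prec(N^{-3/2}).$$
Since $\|\mathcal W\|\le C\Lambda/N$, we can solve this system:
$$\mathrm dR_{ij}=\beta_1\,\mathrm d\mu_{ij}+\beta_2\,\mathrm ds_{ij}+O_\prec(n^{-1/2}+N^{-3/2}).$$
Here $\beta_1,\beta_2$ are entries of $(I-\mathcal H\mathcal W)^{-1}\mathcal H$, so they depend only on $\ell^\circ$. Up to $O_\prec(N^{-1}+n^{-1/2})$, they equal the partial derivatives of $(M\Omega)_{ij}$ in $\mu_{ij}$ and $s_{ij}$ at $\psi(\ell)$. These are, respectively,
$$(P-M\Omega M^\top/n)_{ii}\,\Omega_{jj}-R_{ij}^2/n\qquad\text{and}\qquad-2R_{ij}\Omega_{jj}s_{ij}/n .$$
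As $\mathrm ds_{ij}\prec N^{-1/2}$, the term $\beta_2\,\mathrm ds_{ij}$ joins the remainder.

By Proposition 1(2), we may replace $(M,\Omega)$ by $(M^0,\Omega^0)$ in the first derivative, at cost $O_\prec(\vartheta)$. The matrix $M^0\Omega^0M^{0\top}/n$ projects on a uniformly distributed $p$-dimensional subspace of $\mathbf 1^\perp$. Its diagonal entries are therefore $p/n+O_\prec(n^{-1/2})$. Also, $n/(\sigma^2\Omega^0_{jj})$ is chi-squared with $n-p$ degrees of freedom. This proves (17), and $\beta_0\prec1$ follows.

**Step 2: moments.** Drop the indices $(i,j)$, and put $W=1/(Y\vee1)$ and $w_k=\mathbb Ew^k$. Expanding (11) one order further gives
$$u=\ell-B_j^\star-(R+\tfrac12)W-\tfrac12(R^2+R-\omega)w^2+O_\prec(\vartheta N^{-2}).\tag{18}$$
Exchangeability, (3) and (17) give
$$\mathbb ER=0,\qquad \mathbb ERu=1-\omega w_1+O_\prec(\vartheta/N),\qquad \mathbb ER^2=\omega+O_\prec(\vartheta).\tag{19}$$
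We use the Gaussian identities
$$\mathbb Ezw^k=-k\sigma^2w_k,\qquad \mathbb Ez^2w^k=(\sigma^2+k^2\sigma^4)w_k,$$
and two Poisson expansions, proved like (7):
$$\mathbb E(W\mid z)=w+w^2+O_\prec(N^{-3}),\qquad \mathbb E\{(\ell-U)W\mid z\}=-\tfrac32w^2+O_\prec(N^{-3}).$$

By (17), $R=\beta_0+z/\sigma^2+O_\prec(\vartheta)$. With (19), this gives $\mathbb E\beta_0\prec\vartheta$ and $\mathbb E\beta_0^2=\omega-\sigma^{-2}+O_\prec(\vartheta)$. Hence
$$\mathbb E(R^2+R-\omega)w^2=2w_2+O_\prec(\vartheta N^{-2}).\tag{20}$$

Let $\mathbb E^\circ$ denote expectation given $\ell^\circ$. From $u=\ell-B_j^\star-(\beta_0+z/\sigma^2+\frac12)w+O_\prec(\vartheta/N)$, we obtain
$$\mathbb E^\circ u=-\beta_0w_1+O_\prec(\vartheta/N),\qquad \mathbb E^\circ u^2=\sigma^2-w_1+2\beta_0\sigma^2w_1+O_\prec(\vartheta/N),$$
$$\mathbb E^\circ uW=-\sigma^2w_1-(2\sigma^2+\beta_0)w_2+O_\prec(\vartheta N^{-2}).$$
Put $q=W-w_1+w_1u$, so that $q\prec1/N$. Up to $O_\prec(\vartheta N^{-2})$,
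$$\mathbb E^\circ q=w_2-\beta_0w_1^2,\qquad \mathbb E^\circ uq=-2\sigma^2w_2-w_1^2+\beta_0(w_1^2+2\sigma^2w_1^2-w_2).$$

Write $\simeq$ for equality up to $O_\prec(N^{-5/2}+n^{-1/2}N^{-1})$. By (17),
$$\mathbb ERq\simeq\mathbb E(\beta_0\,\mathbb E^\circ q+\beta_1\,\mathbb E^\circ uq)\simeq-\omega w_1^2-2w_2 .$$
By (19), $\mathbb ERW=\mathbb ERq-w_1\mathbb ERu\simeq-w_1-2w_2$, so the dependence on $\omega$ cancels. Taking expectations in (18), and using (7) and (20),
$$\mathbb Eu\simeq\Big(-\frac{w_1}2-\frac{5w_2}{12}\Big)+(w_1+2w_2)-\frac{w_1+w_2}2-w_2=\frac{w_2}{12}.$$
Since $w_2=N^{-2}e^{2\sigma^2-2B_j^\star}$, the expansion of Theorem 3 follows.

**Step 3: coverage.** By Theorem 2(iii),
$$T_{1j}(B^\star)=T_{1j}^{\rm or}+\frac{\sqrt n\,w_2}{12\sigma}\{1+o_P(1)\}+o_P(1).$$
The shift is of exact order $\sqrt n/N^2$. The probability that a shifted standard Gaussian lies in a fixed symmetric interval decreases strictly to zero as the size of the shift grows. Both statements on coverage follow. ∎
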